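# Spike ranks give a passive point neuron with bounded conductances at most a doubly logarithmic gain over coincidence detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaky integrate-and-fire (LIF) neuron acting as a coincidence detector can recognize a repeating spike pattern hidden in Poisson activity. Masquelier (2016) optimized such detectors, and asked whether spike ranks should also be used. We answer this question for passive single-compartment neurons with instantaneous conductance-based synapses, which are sensitive to spike order. The pattern is frozen Poisson noise, with $N$ afferents, fixed rate $f$, fixed duration $L$ and uniform jitter $T\le L$. The weights, conductances, leak and threshold may all be tuned to the pattern. We require that a spike move the potential at most halfway to its reversal potential, and that these fractions sum to at most $G\le N/2$ over the synapses. For large $N$ and a typical pattern, we prove that the smallest false alarm probability compatible with a hit probability of at least $1/2$ is

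$$\exp\Big(-(1-e^{-fL})\,N\log B+O\big(N\sqrt{\log B}\big)\Big),\qquad B=3+\min\Big(\log(1+G),\frac1{fT}\Big).$$

For the LIF ($G=0$), the exponent is $O(N)$ whatever the weights. With conductances and no jitter, an explicit neuron that uses only spike order reaches $(1-e^{-fL}+o(1))N\log\log N$, and no neuron in the class does better. The gain requires fine voltage resolution: for neurons that start at rest and exceed their threshold by a fixed relative margin, the exponent is again $O(N)$.

**Keywords:** spatiotemporal spike pattern, coincidence detection, rank order coding, conductance-based neuron, false alarms, lower bound

## 1 Introduction

Sensory stimuli evoke reproducible spike patterns, which downstream neurons must tell apart from ongoing activity. Masquelier (2016) modeled a pattern as jittered frozen Poisson noise. He computed the best signal-to-noise ratio (SNR) of a LIF neuron over a family of binary connection strategies, and showed by simulation that spike-timing-dependent plasticity (STDP) can find this optimum. Masquelier and Kheradpisheh (2018) estimated that graded weights add only about 10%. Both papers leave open whether a neuron should also use spike ranks. The possible gain looks large. A coincidence detector checks which afferents fired recently, which is worth of order $N$ nats, whereas the order of $N$ spikes is worth about $N\log N$ nats (Thorpe and Gautrais, 1998).

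A single compartment already has a mechanism for sensing order. Synapses open conductances, so the effect of a spike depends on the potential left by the previous ones. Two spikes with different reversal potentials do not commute, even without any leak. Can this mechanism beat every LIF neuron by an unbounded factor? If so, how much of the $N\log N$ can it recover?

Here we settle both questions for passive neurons with instantaneous, bounded conductances, in the limit of many afferents and for a fixed pattern duration. When the jitter is small enough, such a neuron can sort its afferents into successive groups and check their order. But the number of groups is only about the logarithm of its total conductance. We first prove a lower bound on the false alarms of every such neuron, and then construct a neuron that matches it, including the leading constant.

## 2 Formal description of the problem

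There are $N$ afferents. During noise periods they fire as independent Poisson processes with rate $f$. The *pattern* is one realization of these processes on $[-T,L+T]$, where $0\le T\le L$. To obtain a *presentation*, we shift each spike by an independent lag, uniform on $[-T,T]$, and keep the spikes that fall in $[0,L]$. Averaged over patterns, a presentation is thus exactly Poisson. The expected fraction of afferents that fire in it is

$$\alpha=1-e^{-fL}.$$

Between input spikes the potential obeys $\mathrm dV/\mathrm dt=-V/\tau$, with $0<\tau\le\infty$. A spike of afferent $i$ causes the jump

$$V\to V+h_i(V),\qquad h_i(v)=w_i-g_iv,\qquad w_i\in\mathbb R,\quad 0\le g_i<1. \tag{1}$$

This is the standard model of instantaneous conductance-based synapses (Burkitt, 2006). If $g_i>0$, the spike moves $V$ a fraction $g_i$ of the way to the reversal potential $E_i=w_i/g_i$. We call $g_i$ the conductance. If all $g_i$ vanish, we recover the LIF of Masquelier (2016), with arbitrary signed weights. The neuron fires when $V$ reaches a threshold $\theta>0$. We will often use that both the leak and the jumps are increasing maps of $V$.

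The initial potential may have any distribution on $(-\infty,\theta)$, for example rest, or the distribution produced by preceding noise. It is independent of the jitter and of the subsequent noise. For a given pattern, and with the same initial distribution, we define:

- $P_{\rm hit}$, the probability of firing during a presentation;
- $P_{\rm fa}$, the probability of firing during a noise period of duration $3L$, which is the interval between presentations in the simulations of Masquelier (2016).

The SNR serves in the earlier work as a proxy for these probabilities. We work directly with the *false alarm exponent* $I=-\log P_{\rm fa}$. For $0\le G\le N/2$, let $I^*$ be the supremum of $I$ over all neurons and initial distributions such that

$$P_{\rm hit}\ge\tfrac12,\qquad g_i\le\tfrac12\ \text{ for all } i,\qquad \sum_i g_i\le G. \tag{2}$$

Every parameter may depend on the pattern.

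Throughout, $f$ and $L$ are fixed and $N\to\infty$, while $T$ and $G$ may vary with $N$. Logarithms are natural, $x^+=\max(x,0)$, and $\log^+x=(\log x)^+$. The letter $C$ denotes constants that depend only on $fL$ and may change from line to line.

## 3 A theoretical limit

### 3.1 The optimal exponent

**Theorem 1.** *Fix $f$ and $L$. Let $0\le T\le L$, $0\le G\le N/2$ and*

$$B=3+\min\Big(\log(1+G),\frac1{fT}\Big).$$

*With probability tending to 1 over the pattern, the best exponent under the constraints (2) satisfies*

$$\big|\,I^*-\alpha N\log B\,\big|\le CN\sqrt{\log B}.$$

The main term is the logarithm of the number of ways to assign $\alpha N$ active afferents to $B$ successive groups. In this sense the best neuron reads about $B$ ranks. Three consequences are worth noting.

- For $G=0$ we get $I^*\le CN$. The coincidence detectors of Masquelier (2016) already have an exponent of order $N$, by a Chernoff bound, because the pattern raises their potential by order $N$ above its noise mean. Graded or signed weights and a different $\tau$ therefore gain at most a constant factor.
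- Conductances gain an unbounded factor exactly when $G\to\infty$ and $fT\to0$.
- For $G=N/2$ and $T=0$ we get $I^*=(\alpha+o(1))N\log\log N$. This is the largest possible value, and it is far below $N\log N$.

The rest of this section proves the upper bound on $I^*$. The idea is to let the noise imitate a successful presentation spike by spike. The imitation is not too unlikely, because most spikes can be replaced by a spike of any of many other afferents.

### 3.2 Typical presentations

Set

$$n=\lceil\sqrt{\log B}\,\rceil,\qquad \varepsilon=2^{-n-4}.$$

Since $B\le3+\log N$, we have $n^2=o(N)$.

Consider a presentation with spikes at times $t_1<\dots<t_m$, emitted by afferents $i_1,\dots,i_m$. Put $t_0=0$, and let $m_i$ be the number of spikes of afferent $i$. Cut $[0,L]$ into $n$ equal bins. We call the presentation *typical* if:

- (a) $m\le2NfL$ and $\sum_i m_i^2\le CN$;
- (b) at most $\alpha N+N/n$ afferents fire;
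- (c) at most $CN/n$ pairs of spikes share both their afferent and their bin;
- (d) $\sum_j\log\big(1+\frac1{Nf(t_j-t_{j-1})}\big)\le CN$.

By Chebyshev's inequality, a Poisson input is typical with probability tending to 1. For (d), apply it to the first $\lfloor2NfL\rfloor$ gaps of a Poisson process with rate $Nf$. Hence, with probability tending to 1, the pattern has two properties:

- its presentations are typical with probability at least $0.9$, by Markov's inequality;
- $\sum_i\bar m_i^2\le CN$, where $\bar m_i$ is the number of spikes of afferent $i$ in the pattern.

Neither property involves the neuron. We fix such a pattern, and any neuron satisfying (2).

Choose $v_0<\theta$ such that the initial potential is $\le v_0$ with probability at least $3/4$, and $\ge v_0$ with probability at least $1/4$. By monotonicity, the neuron started at $v_0$ has hit probability at least $1/4$ and false alarm probability at most $4P_{\rm fa}$. From now on we start it at $v_0$.

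### 3.3 Counting the substitutes of a spike

Write $h_i(v)=\beta_i+g_i(\theta-v)$, where $\beta_i=h_i(\theta)$. Call synapse $i$ *weak* if $g_i\le g_{\rm w}=\varepsilon/(4NfL)$. Put $\tilde g_i=0$ for weak synapses and $\tilde g_i=g_i$ for the others, and define

$$\tilde h_i(v)=\beta_i+\varepsilon\beta_i^++\tilde g_i(\theta-v).$$

The noise will follow a *guide potential* $X$ driven by the presentation. The guide starts at $v_0$ and leaks like $V$. Just before spike $j$ it is at a level $x_j$, and it then jumps by

$$d_j=\min\big(\theta-x_j,\ \tilde h_{i_j}(x_j)^+\big).$$

Thus $X\le\theta$ on all of $[0,L]$, and $X$ never jumps down.

**Lemma 1.** *In a typical presentation, $\theta-X\le2(\theta-V)$ as long as $V$ has not reached $\theta$.*

*Proof.* Let $\omega$ be the product of $(1-g_{i_j})^{-1}$ over the weak spikes received so far. By (a), $1\le\omega\le(1-\varepsilon/2)^{-1}\le1+\varepsilon$. We show that $\theta-X\le\omega U$, where $U=\theta-V$.

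The leak maps a distance $U$ to $\kappa U+(1-\kappa)\theta$, with $0<\kappa\le1$. This preserves the inequality, because $\theta>0$ and $\omega\ge1$.

A spike of afferent $i$ changes $U$ to $U'=(1-g_i)U-\beta_i>0$, and $\omega$ to $\omega'$. The new value of $\theta-X$ is at most the positive part of

$$(1-\tilde g_i)\,\omega U-\beta_i-\varepsilon\beta_i^+.$$

We have $(1-\tilde g_i)\omega=(1-g_i)\omega'$ and $\beta_i+\varepsilon\beta_i^+\ge\omega'\beta_i$. The new value is therefore at most $\omega'U'$. ∎

For a spike with $d_j>0$, define its set of *substitutes* and its *cost* by

$$A_j=\{k: h_k(x_j)\ge(1-2\varepsilon)d_j\},\qquad \ell_j=\log\frac N{|A_j|}.$$

The definition of $\tilde h$ gives $h_{i_j}(x_j)\ge d_j/(1+\varepsilon)$. We bound $|A_j|$ from below in two ways.

First, let $r_i(v)$ be the number of afferents $k$ with $h_k(v)\ge h_i(v)$. Then $|A_j|\ge r_{i_j}(x_j)$. Note that, for any $v$ and any $r$, at most $r$ afferents have $r_i(v)\le r$.

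Second, sort the synapses into classes. The weak ones form one class. The others are grouped according to the interval $(g_{\rm w}(1+\varepsilon)^{c-1},g_{\rm w}(1+\varepsilon)^c]$ that contains $g_i$, for $c=1,2,\dots$. Number the members of each class from 1, by decreasing $\beta_i$ in the weak class and by decreasing $E_i$ in the others. Let $\rho_i$ be the number given to synapse $i$.

Suppose that $k$ is in the same class as $i=i_j$, with $\rho_k\le\rho_i$. In the weak class, $h_k(x_j)\ge\beta_k\ge\beta_i\ge d_j/(1+\varepsilon)$. In the other classes,

$$h_k(x_j)=g_k(E_k-x_j)\ge\frac{h_i(x_j)}{1+\varepsilon}\ge\frac{d_j}{(1+\varepsilon)^2}.$$

In both cases $k\in A_j$. We conclude that

$$|A_j|\ge\max\big(r_{i_j}(x_j),\ \rho_{i_j}\big). \tag{3}$$

**Lemma 2.** *There are a number $K\ge1$ with $\log K\le\log B+Cn$, and a typical presentation that makes the neuron fire, such that*

$$\sum_{j:\,d_j>0}(\ell_j-\log K)^+\le CN. \tag{4}$$

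*Proof. First case: $B=3+\log(1+G)$.* Take $K=CB/\varepsilon^2$, and let $q\ge0$ be an integer. At most $e^{-q}N$ synapses have $g_i>e^q(1+G)/N$. The others occupy at most

$$2+\frac2\varepsilon\log^+\frac{4fL\,e^q(1+G)}\varepsilon\le(q+1)K$$

classes. So at most $(q+2)e^{-q}N$ synapses have $\rho_i\le e^{-q}N/K$. Summing over $q$ gives

$$\sum_i\Big(\log^+\frac N{K\rho_i}\Big)^2\le CN.$$

By (3), (a) and the Cauchy–Schwarz inequality, (4) holds for every typical presentation. One of these makes the neuron fire, since $1/4>0.1$.

*Second case: $B=3+1/(fT)$.* Take $K=B$, and put $H=N/B\le NfT$. We average over the jitter. Write $\xi$ for the time of a pattern spike and $\xi'$ for its jittered time. Given which pattern spikes have already been emitted, and when, afferent $i$ has conditional intensity

$$\lambda_i(t)=\sum_\xi\frac{\mathbf 1\{\xi-T\le t\le\xi'\}}{\xi+T-t}\le\sum_\xi\frac1{\xi+T-\xi'},$$

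where the sums run over its $\bar m_i$ pattern spikes. The quantity $r_i=r_i(X(t-))$ depends only on the past. Therefore

$$\mathbb E\sum_j\log^+\frac H{r_{i_j}(x_j)}=\mathbb E\int_0^L\sum_i\lambda_i\log^+\frac H{r_i}\,\mathrm dt. \tag{5}$$

For $y,z>0$ we have $y\log z\le z+y\log y\le z+y\sqrt y$. Taking $y=T\lambda_i$ and $z=\sqrt{H/r_i}$ gives

$$\lambda_i\log^+\frac H{r_i}\le\frac2T\sqrt{\frac H{r_i}}\,\mathbf 1\{r_i\le H\}+2\lambda_i\sqrt{T\lambda_i}.$$

The first terms sum over $i$ to at most $\frac2T\sum_{r\le H}\sqrt{H/r}\le4H/T\le4Nf$. For the second terms, $\xi+T-\xi'$ is uniform on $[0,2T]$, so

$$\mathbb E\int_0^L\lambda_i\sqrt{T\lambda_i}\,\mathrm dt=\mathbb E\sum_{j:\,i_j=i}\sqrt{T\lambda_i(t_j)}\le\bar m_i\sum_\xi\mathbb E\sqrt{\frac T{\xi+T-\xi'}}=\sqrt2\,\bar m_i^2.$$

Hence (5) is at most $CN$. By (3) and Markov's inequality, (4) holds with probability at least $0.9$. Since $1/4>0.1+0.1$, some presentation has all the required properties. ∎

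We fix this presentation.

### 3.4 Only one spike per afferent is expensive

Lemma 2 charges about $\log B$ to every spike. To obtain the sharp constant $\alpha$, we must charge it only once per active afferent. We first remove the detours of the guide.

Let $j_*$ be the first spike at which $V$ reaches $\theta$. Let $i_*$ be its afferent, and put $s_*=t_{j_*}-t_{j_*-1}$. The *candidates* are $j_*$ and the earlier spikes with $d_j>0$. We *keep* a candidate if its level $x_j$ is strictly below the levels of all later candidates.

Renumber the kept spikes $1,\dots,p+1$, the last one being $j_*$, and carry over the notations $x_j,d_j,A_j,\ell_j$. For $1\le j\le p$, let $s_j$ be the time from kept spike $j$ to the next candidate, whether kept or not. Let $s_0$ be the time of the first candidate, and put $\kappa_j=e^{-s_j/\tau}$.

Between candidates the guide only leaks. Moreover, among the candidates from any given one onward, the first kept candidate has the lowest level. Hence

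$$x_1<\dots<x_{p+1},\qquad x_1\le\kappa_0v_0,\qquad x_{j+1}\le\kappa_j(x_j+d_j). \tag{6}$$

The $s_j$ are lengths of disjoint subintervals of $[0,L]$, each containing a different gap of the presentation.

**Lemma 3.** $\displaystyle\sum_{j=1}^p\ell_j\le\alpha N\log B+CNn$.

*Proof.* Call a kept spike $j\le p$, of afferent $i$, *expensive* if $r_i(x_j)\le N/n^3$. By (3), each of the other spikes costs at most $3\log n$.

Consider a boundary between two bins, with kept spikes on both sides. Let $z$ be the level of the last kept spike before it. Suppose that afferent $i$ has expensive spikes on both sides. By (6), their levels satisfy $x\le z\le x'$. Since $h_k-h_i$ is affine, if it is nonnegative at $z$ then it is nonnegative at $x$ or at $x'$. Therefore

$$r_i(z)\le r_i(x)+r_i(x')\le2N/n^3.$$

At most $2N/n^3$ afferents satisfy this inequality. Summing over boundaries, at most $2N/n^2$ afferents have expensive spikes in two different bins. By (a) and Cauchy–Schwarz, they emit at most $CN/n$ spikes in total.

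Any other afferent has all its expensive spikes in one bin. Their number is at most one plus the number of pairs they form. By (b) and (c), there are thus at most $\alpha N+CN/n$ expensive spikes overall. With (4), we obtain

$$\sum_{j=1}^p\ell_j\le3m\log n+(\alpha N+CN/n)\log K+CN.$$

The lemma follows from $\log K\le\log B+Cn\le Cn^2$. ∎

### 3.5 Imitating the pattern with noise

We now drive the neuron with noise, starting at $v_0$. We ignore the threshold, and describe an event on which the potential reaches $\theta$.

Suppose that the present potential is $v$. The *move* $(s,A)$ is the event that the next input spike comes from the set $A$, after a delay in $[0,s]$ if $v\ge0$, or in $[s,6s/5]$ if $v<0$. In both cases the potential just before that spike is at least $e^{-s/\tau}v$. Given the past, the move has probability at least $\frac{|A|}Ne^{-Nfs}(1-e^{-Nfs/5})$. Its negative logarithm is therefore at most

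$$\log\frac N{|A|}+Nfs+\log\Big(1+\frac5{Nfs}\Big). \tag{7}$$

The noise will replace each kept spike $j$ by a spike from $A_j$, where we set $A_{p+1}=\{i_*\}$. Substitutes can be slightly too weak, so we repair the deficit by doubling a few of them. Put

$$\pi_j=\kappa_0\cdots\kappa_{j-1},\qquad u_j=d_j/\pi_j.$$

Cut $1,\dots,p$ into blocks of $n$ consecutive indices, the last one possibly shorter. In each block we *double* one index at which $u_j$ is largest.

Let $V_j$ be the potential just before the noise spike that replaces kept spike $j$. Its normalized lead over the guide is $Z_j=(V_j-x_j)/\pi_j$. We start with the move $(s_0,A_1)$, which gives $Z_1\ge0$ by (6).

Let $j\le p$ and $y_j=x_j+d_j$. After a spike of $k\in A_j$, the potential is $y_j+D$, with

$$D\ge(1-g_k)(V_j-x_j)-2\varepsilon d_j.$$

**If $j$ is not doubled,** we continue with the move $(s_j,A_{j+1})$. By (6), $V_{j+1}\ge x_{j+1}+\kappa_jD$. Since $g_k\le1/2$,

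$$Z_{j+1}\ge\min(Z_j,Z_j/2)-2\varepsilon u_j. \tag{8}$$

**If $j$ is doubled,** we insert the move $(s_j/2,A_j)$. Any $k\in A_j$ raises every potential $v\le y_j$ by

$$h_k(v)\ge h_k(y_j)\ge(1-2\varepsilon-g_k)d_j\ge d_j/4.$$

Put $y'=y_j+\min(D,0)$.

- If $y'\ge0$, the inserted move ends at a potential of at least $\sqrt{\kappa_j}\,y'+d_j/4$. We continue with $(s_j/2,A_{j+1})$.
- If $y'<0$, it ends at a potential of at least $y'+d_j/4$. We continue with $(s_j,A_{j+1})$.

In both cases $V_{j+1}\ge\kappa_j(y'+d_j/4)$, so

$$Z_{j+1}\ge\min(Z_j,0)+(\tfrac14-2\varepsilon)u_j. \tag{9}$$

Suppose that a block starts with $Z\ge0$, and let $u$ be its largest $u_j$. By (8) and (9), just after the doubled index we have $Z\ge(\frac14-2n\varepsilon)u\ge u/8$. At most $n-1$ steps remain. As long as $Z\ge0$, (8) shows that each of them at worst halves $Z+4\varepsilon u$. Since $2^{-(n-1)}/8=4\varepsilon$, the lead stays nonnegative until the end of the block. By induction over blocks, $V_{p+1}\ge x_{p+1}$.

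It remains to cross the threshold. In the presentation, let $\theta-U$ be the true potential at the start of the gap $s_*$. The map

$$F(v)=(1-g_{i_*})e^{-s_*/\tau}v+w_{i_*}$$

has slope in $[0,1]$ and satisfies $F(\theta-U)\ge\theta$. By Lemma 1, $x_{p+1}\ge e^{-s_*/\tau}(\theta-2U)$. The noise spike of $i_*$ thus brings the potential to at least $F(\theta-2U)\ge\theta-U$. One last move $(s_*,\{i_*\})$ brings it to at least $\theta$.

All the moves together last at most $\frac65(\frac32L+L)=3L$, so they produce a false alarm. We now sum (7) over them.

- The timing terms total at most $CN$, by (a) and (d).
- The two spikes of $i_*$ cost $2\log N$.
- The substitutes of the spikes $1,\dots,p$ are covered by Lemma 3.
- There are at most $m/n+1$ inserted spikes. By (4), they cost at most $(m/n+1)\log K+CN\le CNn$.

By the strong Markov property,

$$-\log(4P_{\rm fa})\le\alpha N\log B+CNn.$$

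This proves the upper bound in Theorem 1. ∎

### 3.6 Adding a safety margin

A useful detector should exceed its threshold by some margin. This requirement acts like a limit on $G$.

**Corollary.** *Fix $f$ and $L$, and let $0\le T\le L$. Let $\mu>0$, possibly depending on $N$, and put $B_\mu=3+\log(2+\log(1+1/\mu))$. With probability tending to 1 over the pattern, the following holds. If a neuron has all $g_i\le1/2$, starts at rest, and its threshold-free potential reaches $(1+\mu)\theta$ in at least half of the presentations, then*

$$I\le\alpha N\log B_\mu+CN\sqrt{\log B_\mu}.$$

*In particular, $I=O(N)$ for fixed $\mu$.*

*Proof.* Put $\Lambda=\log(1+1/\mu)$ and $G=\Lambda+1$. If $G>N/2$, Theorem 1 with budget $N/2$ already gives the bound. Otherwise, take $B=B_\mu=3+\log(1+G)$ in Section 3.2, and choose a typical presentation in which the potential reaches $(1+\mu)\theta$.

Go back from the first spike at which it does so, until the conductances of the collected spikes sum to at least $\Lambda$, or until no spike is left. Consider this stretch of input, including the gap before its first spike. Starting it from rest lowers the final potential by at most $(1+\mu)\theta e^{-\Lambda}=\mu\theta$, and changes nothing if the stretch begins at time 0. So the stretch makes the neuron fire from rest.

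The stretch inherits (a)–(d), and the afferents that fire in it have total conductance at most $G$. The count in the first case of Lemma 2 is needed only for these afferents, and it does not use the jitter. Sections 3.3–3.5 therefore apply to the stretch. ∎

## 4 A staircase of reversal potentials reaches the limit

### 4.1 Set-up

We build a neuron that checks the order of $R$ groups of afferents. Later groups have higher reversal potentials but smaller conductances. A group that fires much too early is then too weak to help, and a group that fires much too late pulls the potential back down.

Let $R_0$ be a sufficiently large constant, depending on $fL$, and let $R$ be an integer with

$$R_0\le R\le N/\log^4N,\qquad fTR\log R\le1. \tag{10}$$

**Choosing the afferents.** The last pattern spike of an afferent falls in $[0,L]$ with probability $e^{-fT}\alpha$, and its density is at most $f$. Cut $[0,L]$ into consecutive windows $J_1,\dots,J_R$ that are equally likely to contain it. An afferent is *eligible* for $J_b$ if its last pattern spike lies in $J_b$, at a distance greater than $T$ from both ends. This has probability at least

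$$e^{-fT}\frac\alpha R-2fT\ge\frac\alpha R\Big(1-\frac C{\log R}\Big).$$

By Chernoff's bound, the number of eligible afferents falls below $1-1/\log R$ times its mean with probability at most $\exp(-\log^2N/C)$. So, with probability tending to 1, every window has at least

$$k=\Big\lfloor\frac{\alpha N}R\Big(1-\frac C{\log R}\Big)\Big\rfloor$$

eligible afferents. We choose $k$ of them to form *group* $b$.

With probability tending to 1, at least $Q=\lfloor e^{-3fL}N/2\rfloor$ afferents are silent in the whole pattern. We choose $Q$ of them as *vetoes*. All remaining afferents are disconnected.

**Choosing the synapses.** We take $\tau=\infty$. Starting from $z_0=0$ and $E_1=1$, define

$$\gamma_b=\frac{2^{R-b+1}}k,\qquad z_b=E_b-e^{-k\gamma_b}(E_b-z_{b-1}),\qquad E_{b+1}=2E_b-z_b. \tag{11}$$

Group $b$ has conductance $1-e^{-\gamma_b}$ and reversal potential $E_b$. Equivalently, each of its spikes moves the potential along the flow $\dot v=\gamma_b(E_b-v)$ for one unit of time. Thus $k$ of its spikes carry $z_{b-1}$ to $z_b$. We call $[z_{b-1},z_b]$ *stage* $b$.

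The vetoes have conductance $1-e^{-\gamma_1}$ and reversal potential 0. The threshold is $\theta=z_R$, and the potential is reset to 0 after each output spike. It therefore stays in $[0,\theta)$.

Put $\delta_b=E_b-z_{b-1}$. Since $k\gamma_b\ge2$, (11) gives

$$\delta_{b+1}=2e^{-k\gamma_b}\delta_b\le\delta_b/2,\qquad E_{b+1}-E_b=E_b-z_b=\delta_{b+1}/2.$$

It follows that $E_c-E_b\le2(E_b-z_b)$ for $c>b$. Also $z_{b+1}-z_b\ge(1-e^{-2})\delta_{b+1}$. Hence

$$z_b<E_b<z_{b+1},\qquad E_c-v\le3(E_b-v)\quad\text{for } c>b,\ v\le z_b. \tag{12}$$

### 4.2 Results: no misses, and rare false alarms

**Theorem 2.** *Fix $f$ and $L$, let $0\le T\le L$, and assume (10). With probability tending to 1 over the pattern, the neuron above exists, has $g_i\le CR2^R/N$ for all $i$, and satisfies the following.*

1. *It fires in every presentation, from any initial potential in $[0,\theta)$.*
2. *Its exponent is $I\ge\alpha N\log R-CN$. This holds whether it starts at rest, or after a noise period of any length that began at rest.*

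*Proof.* The bound on the conductances follows from $g_i\le\gamma_1=2^R/k$.

**Hits.** The vetoes are silent in a presentation. Whatever the jitter, each member of group $b$ fires in $J_b$, and never after it. So only groups $c\ge b$ fire during $J_b$, and their spikes raise any potential below $E_b$. By monotonicity, if $V\ge z_{b-1}$ at the start of $J_b$, then $V\ge z_b$ at its end, unless the neuron has already fired. By induction it fires by time $L$.

**Effect of one noise spike.** We measure progress by a function $S$, defined by

$$S(0)=0,\qquad S'(v)=\frac1{\gamma_b(E_b-v)}\quad\text{in stage } b,$$

and held constant above $\theta$. Then $S(z_b)=bk$. By (11), $1/S'$ is continuous and decreasing on $[0,\theta]$.

In stage $b$, the flow of group $c$ changes $S$ at speed $2^{b-c}(E_c-v)/(E_b-v)$. By (11) and (12), this speed is:

- negative for $c\le b-2$;
- at most 1 for $|c-b|\le1$;
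- at most $3\cdot2^{b-c}<1$ for $c\ge b+2$.

One spike thus raises $S$ by at most 1, so from stage $b$ it cannot go beyond stage $b+1$. Let $\sigma_c$ be the change in $S$ caused by a spike of group $c$, starting in stage $b$. Then $\sigma_c\le0$ for $c\le b-2$, and $\sigma_c\le3\cdot2^{b+1-c}$ for $c\ge b+3$. Four groups remain, so

$$\sigma_c\le1,\qquad\sum_c\sigma_c^+\le6. \tag{13}$$

A veto never raises $S$. Its flow changes $S$ at speed $-\gamma_1vS'(v)$. For $1/2\le v<\theta$ this speed is at most $-1$, because $S'(v)\ge S'(1/2)=2/\gamma_1$. Moreover $S(1/2)=(\log2)/\gamma_1\le k$. So a veto lowers $S$ by at least 1 whenever $S\ge2k$.

**False alarms.** Put

$$a=\log\frac Q{24k}\ge\log R-C,\qquad Y=e^{aS(V)}.$$

We have $a\ge1$ if $R_0$ is large enough. By convexity, $e^{a\sigma}-1\le\sigma^+e^a$ for $\sigma\le1$. By (13), the groups therefore contribute at most $6fke^aY=fQY/4$ to the drift of $Y$ in noise. The vetoes contribute at most $-fQY/2$ when $S\ge2k$, and at most 0 otherwise. Each reset lowers $Y$ by $e^{aRk}-1$. Writing $\nu(t)$ for the output firing rate, we obtain

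$$\frac{\mathrm d}{\mathrm dt}\mathbb EY+(e^{aRk}-1)\,\nu(t)\le-\frac{fQ}4\,\mathbb EY+\frac{fQ}2\,e^{2ak}. \tag{14}$$

Starting from rest, this gives $\mathbb EY\le2e^{2ak}$ at all times. Integrating (14) over any period of duration $3L$ then bounds the expected number of output spikes, and hence

$$P_{\rm fa}\le CN\,e^{-ak(R-2)}.$$

Finally,

$$ak(R-2)\ge(\log R-C)\Big(1-\frac C{\log R}\Big)\alpha N\ge\alpha N\log R-CN.\qquad∎$$

**End of the proof of Theorem 1.** Suppose that $B$ exceeds a large constant, and take $R=\lfloor B/(2\log B)\rfloor$. Then (10) holds, because $B\le3+\log N$ and $1/(fT)\ge B-3\ge B/2$. Also $CR2^R\le e^{B-3}-1\le G$, so every conductance is at most $G/N\le1/2$. The neuron thus satisfies (2), and

$$I^*\ge\alpha N\log B-CN\log\log B\ge\alpha N\log B-CN\sqrt{\log B}.$$

For smaller $B$, the claimed lower bound is negative once $C$ is large, and a neuron that fires at every input spike suffices. ∎

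Some bound on the conductances is necessary for a doubly logarithmic limit. For $T=0$ we may take $R=\lfloor N/\log^4N\rfloor$ in Theorem 2. This gives $I\ge(\alpha-o(1))N\log N$, which corresponds to the complete order of the active afferents, but it uses conductances extremely close to 1.

## 5 Discussion

Spike ranks can matter to a passive point neuron. The neuron of Section 4 has no leak, so its response depends only on the order of its input spikes. With enough conductance and small enough jitter, its exponent exceeds that of every LIF neuron by an unbounded factor. Yet under the constraints (2) this factor grows only like $\log\log G$, and for a neuron starting at rest it becomes bounded as soon as a fixed safety margin is required. Within this class of models, the results support the choice of coincidence detection made by Masquelier (2016).

The budget $G$ has a direct meaning. In noise, the mean threshold-free potential relaxes at rate $1/\tau+f\sum_ig_i$. With the values $f=3.2$ Hz and $T=3.2$ ms used by Masquelier (2016), an effective time constant of at least 5 ms allows a total conductance of about 60. Then $\log(1+G)\approx4$, whereas $1/(fT)\approx100$. This suggests that conductance limits the reading of ranks well before jitter does. We have not optimized our constants, however, and these figures are not numerical predictions.

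Earlier analyses of this detection task concern current-based neurons, either their SNR (Masquelier, 2016; Masquelier and Kheradpisheh, 2018) or the window that STDP selects (Danesh and Valizadeh, 2026). Chan and Loh (2007) derived large deviation estimates for template matching in Poisson spike trains, without restricting the detector to be a neuron. For rank codes, Bonilla et al. (2022) compared the discriminability of several specified decoders, and Alsolami and Fukai (2023) studied transmission under timing noise. To our knowledge, no previous result gives the optimum over all conductance-based neurons tuned to a pattern. The idea that synaptic conductances make a neuron insensitive to time warping is due to Gütig and Sompolinsky (2009), and our neuron has this property exactly. The exponential drift argument in Section 4.2 is a standard technique (Hajek, 1982).

Our bound does not contradict the rank order decoder of Thorpe and Gautrais (1998). There each afferent fires once, so the competitors of a pattern are its permutations. Here the noise can use the same afferent repeatedly, and the proof relies on this. That decoder also has a second state variable, its decreasing sensitivity. Theorem 1 does not cover such additional variables, including synaptic depression, slow conductances and the dendritic nonlinearities known to discriminate sequences (Branco et al., 2010). Nor does it cover tunable delays.

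Two questions remain open. Our constants depend on $fL$, so we do not know whether the same law holds when the pattern duration grows with $N$. We also do not know whether a local plasticity rule can find the staircase of reversal potentials.

## References

Alsolami, I. and Fukai, T. (2023). An inherent trade-off in noisy neural communication with rank-order coding. arXiv:2308.07034.

Bonilla, L., Gautrais, J., Thorpe, S. and Masquelier, T. (2022). Analyzing time-to-first-spike coding schemes: a theoretical approach. *Frontiers in Neuroscience* 16, 971937.

Branco, T., Clark, B. A. and Häusser, M. (2010). Dendritic discrimination of temporal input sequences in cortical neurons. *Science* 329, 1671–1675.

Burkitt, A. N. (2006). A review of the integrate-and-fire neuron model: I. Homogeneous synaptic input. *Biological Cybernetics* 95, 1–19.

Chan, H. P. and Loh, W.-L. (2007). Some theoretical results on neural spike train probability models. arXiv:math/0703829.

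Danesh, M. and Valizadeh, A. (2026). How the shape of the STDP window lets one neuron learn repeating spike patterns. arXiv:2612.04176.

Gütig, R. and Sompolinsky, H. (2009). Time-warp-invariant neuronal processing. *PLoS Biology* 7, e1000141.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 502–525.

Masquelier, T. (2016). STDP allows close-to-optimal spatiotemporal spike pattern detection by single coincidence detector neurons. arXiv:1610.07355.

Masquelier, T. and Kheradpisheh, S. R. (2018). Optimal localist and distributed coding of spatiotemporal spike patterns through STDP and coincidence detection. *Frontiers in Computational Neuroscience* 12, 74.

Thorpe, S. and Gautrais, J. (1998). Rank order coding. In J. M. Bower (ed.), *Computational Neuroscience: Trends in Research*, 113–118. Plenum Press.
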